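# Competitively Updated Spectral Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering and PCA describe data by the leading $r$-dimensional eigenspace of a symmetric matrix. When the matrix changes, the embedding is usually recomputed as soon as an error bound is exceeded. This rule can change the embedding at every step even though one fixed embedding would have been accurate throughout. We ask how close an online method can come to the fewest changes possible in hindsight.

Consider any sequence of $T$ matrices $0\preceq A_t\preceq I$ of order $n$, fixed in advance, with no assumption on eigengaps or on the size of the updates. We give a randomized polynomial-time algorithm that keeps an embedding of dimension exactly $r$ within error $\varepsilon$ in a gap-free spectral-norm measure. In expectation, it replaces $O(\varepsilon^{-2}\log n)$ times as many directions as the best offline schedule with error $c\varepsilon/\sqrt{\log T}$. This ratio is optimal for $\varepsilon\le 1/4$ and $n\ge\max\{2r,\varepsilon^{-3}\}$, and randomization is necessary. At the price of another factor $\log T$, the same bound holds for the number of eigensolver calls. A slower variant competes with schedules of error $c\varepsilon$, with a ratio polynomial in $\log n$, $\log T$ and $1/\varepsilon$.

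## 1 Introduction

Large datasets are often summarized by a few eigenvectors. Spectral clustering represents the nodes of a graph by the rows of a basis for a leading eigenspace of its normalized adjacency matrix [13]. PCA uses the leading eigenspace of a covariance matrix. In both cases the summary feeds further work: points are clustered, indexed, or used to train a model. When the data changes, the user pays once for the eigensolver and again for everything built on the old embedding.

### 1.1 Deciding when to update

Charisopoulos, Benson and Damle [4] monitor a Davis–Kahan bound on the drift of the eigenspace and run a warm-started eigensolver when it exceeds a tolerance. They bound the work spent on each update. Zhang et al. [17] pose the problem of minimizing the number of SVD restarts subject to an error tolerance, and they also use a perturbation bound as a trigger. Neither work compares the number of updates with the number that was needed.

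A better trigger cannot give such a comparison, because the exact eigenspace may be the wrong thing to compute. Let the matrix alternate between
$$\operatorname{diag}(1-\delta,\,1,\,0)\quad\text{and}\quad \operatorname{diag}(1-\delta,\,0,\,1).$$
Each leading eigenvector is useless one step later. Yet the first coordinate vector is always the leading eigenvector of a matrix within $\delta$ of the current one.

For restricted updates, absolute bounds are known. Woodruff and Zhou [15] bound the total movement of a low-rank approximation as rows arrive. Adil and Saranurak [1] show that the power method needs few restarts when the matrix only decreases. Online PCA [14] allows general sequences, but it controls an average loss and may change its output at every step.

Comparison with the best schedule in hindsight is the subject of *competitive analysis*. Online tracking of a vector [16] and convex body chasing [11] have ratios polynomial in the dimension. Logarithmic ratios are known for paging [6] and for packing and covering constraints [2], which are tied to a fixed coordinate system. These results do not cover eigenspaces, where the matrices need not commute and the accurate embeddings do not form a convex set. We know of no earlier competitive bound for this problem.

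### 1.2 Our contribution

We want a method that

1. is accurate at every step, without an eigengap and without enlarging the subspace;
2. changes the embedding little more than the best offline schedule does; and
3. runs an eigensolver only when the embedding has failed.

We obtain all three for sequences $0\preceq A_t\preceq I$ that are fixed in advance. Let $\mathrm{OPT}_\delta$ be the least number of directions that an offline schedule must insert and remove to keep its error below $\delta$. Both error and cost are defined in Section 2.

Our algorithm has error at most $\varepsilon$ and expected cost $O(\varepsilon^{-2}\log n)\,\mathrm{OPT}_\delta$, where $\delta=c\varepsilon/\sqrt{\log T}$ (Theorem 3.1). The ratio does not depend on $r$. Suppose that all but $p$ eigenvalues lie at least $\gamma$ below the cut between $\lambda_r$ and $\lambda_{r+1}$, an additive form of the decay assumed in [4]. Then $\log n$ becomes $\log p$ and $\delta$ is multiplied by $\gamma$, so the bound is free of the ambient dimension.

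Theorem 3.7 shows that the ratio is optimal when $\varepsilon\le1/4$ and $p\ge\max\{2r,\varepsilon^{-3}\}$. It also shows that deterministic methods fail badly and that some dependence on $T$ is unavoidable.

Section 4 gives a complete pipeline. A test using $O(\varepsilon^{-1/2}\log(nT))$ matrix-vector products per step decides whether to update. The expected number of eigensolver calls is $O(\varepsilon^{-2}\log p\log T)\,\mathrm{OPT}_\delta$.

These bounds count changes and eigensolver calls. The other arithmetic in an update is polynomial but dense, and we have not optimized constants.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $M_+$ is the positive part of a symmetric matrix $M$. The map $\operatorname{clip}$ truncates eigenvalues to $[0,1]$; it is the Frobenius projection onto $\{0\preceq X\preceq I\}$. Arithmetic and spectral decompositions are exact. Constants in $O(\cdot)$ are absolute.

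## 2 Accuracy and cost of an embedding

Let $0\preceq A\preceq I$, which can be arranged by shifting and scaling. For $1\le r<n$, put $\mu=(\lambda_r(A)+\lambda_{r+1}(A))/2$. The **error** of an $r$-dimensional subspace $\mathcal V$ with projector $P$ is
$$\operatorname{err}(\mathcal V;A)=\max\big\{\|(\mu I-A)_+P\|,\ \|(A-\mu I)_+(I-P)\|\big\}.$$
The first term penalizes including directions below the cut. The second penalizes missing directions above it.

We say that $\mathcal V$ has **backward error** at most $\zeta$ if it is a leading $r$-dimensional invariant subspace of a symmetric $\tilde A$ with $\|\tilde A-A\|\le\zeta$. The following lemma, proved in Appendix B.1, relates our measure to the usual ones.

**Lemma 2.1.** Let $P_*$ project onto a leading $r$-dimensional eigenspace of $A$.

1. $\tfrac12(\lambda_r-\lambda_{r+1})\|P-P_*\|\le\operatorname{err}(\mathcal V;A)\le\|P-P_*\|$.
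2. $\mathcal V$ has backward error at most $4\operatorname{err}(\mathcal V;A)$.
3. If $\mathcal V$ has backward error at most $\zeta\le\frac12$, then $\operatorname{err}(\mathcal V;A)\le2\zeta\sqrt{1+2\log(1/(2\zeta))}$.

We measure a change of embedding by the number of directions removed and inserted:
$$d(\mathcal U,\mathcal V)=\dim\mathcal U+\dim\mathcal V-2\dim(\mathcal U\cap\mathcal V)=\operatorname{rank}(P_{\mathcal U}-P_{\mathcal V}).$$
This is a metric. A change of basis within a subspace is free, since it preserves all distances between embedded points.

The **cost** of a schedule $\mathcal V_1,\dots,\mathcal V_T$ is $\sum_t d(\mathcal V_{t-1},\mathcal V_t)$, where $\mathcal V_0=\{0\}$. Given matrices $A_t$ and dimensions $r_t$, a schedule is **$\delta$-accurate** if $\dim\mathcal V_t=r_t$ and $\operatorname{err}(\mathcal V_t;A_t)\le\delta$ for all $t$. We write $\mathrm{OPT}_\delta$ for the least cost of such a schedule.

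## 3 Subspace estimation with few updates

**Assumption 1.** The matrices $0\preceq A_t\preceq I$ and dimensions $1\le r_t<n$, for $t=1,\dots,T$, are fixed in advance and revealed one step at a time. The horizon $T\ge2$ is known.

**Assumption 2.** We know $p\le n$ and $\gamma\in(0,1]$ such that, for all $t$, we have $r_t<p$ and, if $p<n$, $\lambda_{p+1}(A_t)\le\mu_t-\gamma$.

Assumption 2 always holds with $p=n$ and $\gamma=1$. Throughout, $\kappa=3\log(T+1)+2$.

**Theorem 3.1.** There is an absolute constant $c>0$ such that the following hold under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$.

**(a)** Let $\delta=c\gamma\varepsilon/\sqrt\kappa$. Algorithm 1 is $\varepsilon$-accurate with probability one, runs in expected time polynomial in $n$, $T$ and $1/\varepsilon$, and has expected cost
$$O(\varepsilon^{-2}\log p)\,\mathrm{OPT}_\delta.$$

**(b)** Keep the same $\delta$, but run Algorithm 1 only at selected steps and leave the embedding unchanged at the others. The selection may depend on earlier outputs. Then the error is at most $\varepsilon$ at every selected step, and the expected cost is
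$$O(\kappa\,\varepsilon^{-2}\log p)\,\mathrm{OPT}_\delta.$$

**(c)** Let $\delta=c\gamma\varepsilon$. A variant of Algorithm 1 is $\varepsilon$-accurate with probability one and has expected cost
$$O\big(\kappa\,\varepsilon^{-2}\log p+\kappa^3\varepsilon^{-4}\log(2/\varepsilon)\big)\,\mathrm{OPT}_\delta.$$
Its running time has an additional factor $\exp(O(\kappa^2\varepsilon^{-2}\log(2/\varepsilon)))$.

We prove (a) and (b) in this section, and (c) in Appendix B.3.

### 3.1 Outline of our approach

The algorithm keeps a relaxed estimate $0\preceq X\preceq I$ of the projector used by an unknown offline schedule. Accuracy is a convex condition on $X$. Any violation can therefore be corrected by a low-rank step that moves $X$ closer to every sufficiently accurate projector.

The difficulty is the dimension, since $X$ may have too few large eigenvalues or too many. If $s$ are missing, we open an *episode*, during which a randomized search supplies temporary directions. After $O(\varepsilon^{-2}\log p)$ stages, either the offline schedule has moved by $\Omega(s)$, or we know enough to gain $\Omega(s)$ in squared distance to its projector. A final rounding step turns the estimate into a subspace.

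Set $\alpha=10^{-6}\varepsilon$ and $\tau=10^{-3}$. Define the **tests**
$$B_t=\min\{\gamma^{-1}(\mu_tI-A_t)_+,\,I\},\qquad C_t=(A_t-\mu_tI)_+,$$
where the minimum acts on eigenvalues. Both are determined by the $p$ leading eigenpairs of $A_t$. If $\mathcal Q_t$ is the span of these eigenvectors, then for every $z$,
$$\|(\mu_tI-A_t)_+z\|\le\|B_tz\|\le\gamma^{-1}\|(\mu_tI-A_t)_+z\|,\qquad \|(I-P_{\mathcal Q_t})z\|\le\|B_tz\|.\tag{1}$$

> **Algorithm 1** (step $t$; initially $X=0$ and no episode is open)
>
> 1. Correct $X$ until $\|B_tX\|\le\alpha$ and $\|C_t(I-X)\|\le\alpha$ (Section 3.2.1).
> 2. If no episode is open:
>    - If $\lambda_{r_t}(X)\ge\tau$ and $\lambda_{r_t+1}(X)\le1-\tau$, set $\hat X=X$ and go to line 4.
>    - Otherwise open an episode, which defines $X^0$, $r^0$, $s$ and a search.
> 3. Apply the first rule that fits. After closing an episode, return to line 1.
>    - (i) If $|r_t-r^0|>s/2$, close the episode.
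>    - (ii) If $\|X-X^0\|_F^2>\tau^2s/8$, set $X\leftarrow(X+X^0)/2$ and close it.
>    - (iii) Pass $B_t$ to the search (Section 3.2.2). If it *returns* a subspace $\mathcal F$, set $X\leftarrow\operatorname{clip}(X+\tau P_{\mathcal F})$ and close the episode. If it *accepts* with a subspace $\mathcal Y$, set $\hat X=X+\frac12(I-X)P_{\mathcal Y}(I-X)$.
> 4. Round $\hat X$ to a subspace $\mathcal V_t$ of dimension $r_t$ (Section 3.2.3).

An episode is **upward** if it opens because $\lambda_{r_t}(X)<\tau$. We then record $X^0=X$ and $r^0=r_t$. Let $\mathcal E$ be the span of the eigenvectors of $X^0$ with eigenvalue at least $\tau$, and put $s=r^0-\dim\mathcal E\ge1$. The search runs inside $\mathcal S=(I-P_{\mathcal E})\mathcal Q_t\subseteq\mathcal E^\perp$, which has dimension at most $p$.

Otherwise the episode is **downward**. It follows the same rules with $(X,\hat X,B_t,C_t,r_t)$ replaced by $(I-X,I-\hat X,C_t,B_t,n-r_t)$, and with $\mathcal S=\mathcal E^\perp$. Here $\dim\mathcal S$ equals $s$ plus the original embedding dimension, so it is at most $p+s$. The proofs below treat upward episodes. They apply to downward ones after this substitution, with offline subspaces replaced by their orthogonal complements.

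### 3.2 Detailed description

Fix a $\delta$-accurate schedule $\mathcal U_t$ of cost $\mathrm{OPT}=\mathrm{OPT}_\delta$, with projectors $\Pi_t$. Take $c=10^{-6}/20$ and put $\beta=\delta/\gamma=\alpha/(20\sqrt\kappa)$. By (1),
$$\|B_t\Pi_t\|\le\beta,\qquad\|C_t(I-\Pi_t)\|\le\beta.$$

Our potential is $\Phi=\|X-\Pi_t\|_F^2$, which starts at zero. A move of the offline schedule changes it by
$$\operatorname{tr}\big((I-2X)(\Pi_t-\Pi_{t-1})\big)\le d(\mathcal U_{t-1},\mathcal U_t).\tag{2}$$

#### 3.2.1 Correcting the estimate

We use the relaxation method for linear inequalities [9]. If $\|B_tX\|>\alpha$, choose unit vectors $x,y$ with $y^\top B_tXx>\alpha$. Put $u=B_ty$ and $K=(ux^\top+xu^\top)/2$, and set
$$X\leftarrow\operatorname{clip}(X-\tfrac\alpha2K).$$
A violation of $\|C_t(I-X)\|\le\alpha$ is handled in the same way, with $I-X$ in place of $X$.

**Lemma 3.2.** A correction changes $X$ by rank at most $4$ and lowers $\Phi$ by at least $\alpha^2/4$.

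*Proof.* We have $\|K\|_F\le1$ and $\operatorname{tr}(K(X-\Pi_t))>\alpha-\beta\ge\alpha/2$. The step therefore lowers $\Phi$ by at least $\alpha^2/2-\alpha^2/4$, and clipping cannot raise it. The matrix $K$ has at most one eigenvalue of each sign, so at most two eigenvalues are clipped. ∎

#### 3.2.2 Searching for missing directions

The search has parameters $k\ge\max\{s,\log(4T)\}$ and an integer $m\ge100s$. Algorithm 1 uses $k=\kappa s$ and $m=100s$. All matrices here act on $\mathcal S$, and a test $B$ is restricted to $\mathcal S$. Let $q=\dim\mathcal S$. If $q\le m$, the search returns $\mathcal F=\mathcal S$ at once.

Otherwise it has $J=\lceil4\alpha^{-2}\log(q/m)\rceil$ stages. Stage $j$ holds a matrix $\rho=\rho_j$ with $0\preceq\rho\preceq I/m$ and $\operatorname{tr}\rho=1$, starting from $\rho_1=I/q$. It also holds a matrix $R$, which is reset to $I$ when the stage begins.

> **Algorithm 2** (processing a test $B$ in stage $j$)
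>
> 1. While $\operatorname{tr}(\rho(I-R))\le\alpha^2$ and $\|BR\rho^{1/2}\|>\alpha/\sqrt k$: take a top left singular vector $y$ of $BR\rho^{1/2}$, chosen by a fixed rule, put $u=B^\top y$, and set $R\leftarrow(R^{-1}+uu^\top)^{-1}$.
> 2. If $\operatorname{tr}(\rho(I-R))>\alpha^2$, set $N_j=I-R$. Otherwise, if $\|B\rho^{1/2}\|_F>\alpha$, set $N_j=B^\top B$. If neither holds, **accept** $B$ and stop.
> 3. If $j=J$, **return** the span $\mathcal F$ of the $m$ lowest eigenvectors of $\sum_{i\le J}N_i$. Otherwise compute $\rho_{j+1}$ from $\rho_j$ and $N_j$ as in Lemma A.2, and process $B$ in the next stage.

The update of $\rho$ is the capped matrix exponentiated gradient step of Warmuth and Kuzmin [14]. The matrix $R$ collects directions that are individually small but could still spoil a random sample. It allows us to deal with them by deleting sampled directions one at a time.

The subspace $\mathcal Y$ comes from Gaussian sampling, as in the rounding of [10]. A **draw** sets $\mathcal Y=\operatorname{range}(\Gamma)$, where $\Gamma=\rho^{1/2}G$ and $G$ is a fresh $q\times4s$ standard Gaussian matrix. We draw at the first accepted test of each stage.

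At every accepted test, while some unit $x\in\mathcal Y$ has $\|Bx\|>22\alpha$, we replace $\mathcal Y$ by $\mathcal Y\cap x^\perp$. If the dimension falls below $2s$, we draw again and repeat. Acceptance thus always comes with
$$\mathcal Y\subseteq\mathcal E^\perp,\qquad\dim\mathcal Y\ge2s,\qquad\|BP_{\mathcal Y}\|\le22\alpha.\tag{3}$$
Each draw contributes at most $8s$ to the cost of the sequence of subspaces $\mathcal Y$, including its final removal.

**Lemma 3.3.** Suppose that the search receives at most $T$ tests, each of norm at most one.

1. Suppose it returns $\mathcal F$. Let $Z$ have at most $s$ columns, all in $\mathcal S$, and satisfy $\|BZ\|\le b$ for every test received. Then $\|(I-P_{\mathcal F})Z\|_F^2\le12kb^2/\alpha^2$. If $m\ge k/\alpha^2$, then also $\|(I-P_{\mathcal F})Z\|\le2b/\alpha$.
2. If the tests do not depend on the draws, a stage makes at most $2$ draws in expectation.
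3. If $k=\kappa s$ and the tests are chosen adaptively from a fixed list of $T$ matrices, a stage makes at most $2(\kappa+1)$ draws in expectation, conditionally on the past.

The proof is in Appendix B.2. The next lemma shows that the temporary directions restore the dimension.

**Lemma 3.4.** At line 4 of Algorithm 1, $0\preceq\hat X\preceq I$ and
$$\lambda_{r_t}(\hat X)\ge\tau/8,\quad\lambda_{r_t+1}(\hat X)\le1-\tau/8,\quad\|B_t\hat X\|\le13\alpha,\quad\|C_t(I-\hat X)\|\le13\alpha.$$

*Proof.* This is immediate if no episode is open. Otherwise rules (i) and (ii) did not apply. Hence $|r_t-r^0|\le s/2$, and $X-X^0$ has at most $s/2$ eigenvalues larger than $\tau/2$ in modulus. Let $\mathcal K$ be the orthogonal complement of their eigenvectors.

The subspace $(\mathcal E\oplus\mathcal Y)\cap\mathcal K$ has dimension at least $r^0+s/2\ge r_t$. On it, the Rayleigh quotient of $X+P_{\mathcal Y}$ is at least $\tau/2$. Moreover,
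$$X+P_{\mathcal Y}\preceq X+2XP_{\mathcal Y}X+2(I-X)P_{\mathcal Y}(I-X)\preceq4\hat X.$$
This gives $\lambda_{r_t}(\hat X)\ge\tau/8$.

The subspace $\mathcal E^\perp\cap\mathcal K$ has codimension at most $r^0-s/2\le r_t$. On it, the Rayleigh quotient of $X$ is at most $3\tau/2$. Since $0\preceq\hat X\preceq(I+X)/2$, we get $\hat X\preceq I$ and the bound on $\lambda_{r_t+1}(\hat X)$.

Finally, (3) gives $\|B_t\hat X\|\le\alpha+\frac12(22\alpha+\alpha)$. The last bound follows from $I-\hat X=(I-X)\big(I-\frac12P_{\mathcal Y}(I-X)\big)$. ∎

#### 3.2.3 Rounding to a subspace

Taking the top $r_t$ eigenvectors of $\hat X$ is too expensive, because a rank-one change can move all of them. We instead keep a crude subspace by local search and refine it by a rational map that preserves low-rank changes.

**Lemma 3.5.** Let $0\preceq\hat X_t\preceq I$ satisfy $\lambda_{r_t}(\hat X_t)\ge\theta$ and $\lambda_{r_t+1}(\hat X_t)\le1-\theta$, and set $\hat X_0=0$ and $r_0=0$. One can compute, online and deterministically, subspaces $\mathcal V_t$ of dimension $r_t$ such that for every matrix $M$,
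$$\|MP_{\mathcal V_t}\|\le\tfrac3\theta\|M\hat X_t\|,\qquad\|M(I-P_{\mathcal V_t})\|\le\tfrac3\theta\|M(I-\hat X_t)\|.$$
Their cost is $O(1/\theta)\sum_t\big(\operatorname{rank}(\hat X_t-\hat X_{t-1})+|r_t-r_{t-1}|\big)$.

*Proof.* We drop the subscript $t$.

*The crude subspace.* Keep a subspace $\mathcal D$, and at each step add or remove directions until its dimension is $r$. Suppose a unit $x\in\mathcal D$ has $x^\top\hat Xx<\theta/2$. By Courant–Fischer, some unit $e\perp(\mathcal D\cap x^\perp)$ has $e^\top\hat Xe\ge\theta$, and we swap $x$ for $e$. Apply the same rule to $(\mathcal D^\perp,I-\hat X)$, and repeat until neither rule applies.

Each swap lowers $\sum_{i\le r}\lambda_i(\hat X)-\operatorname{tr}(P_{\mathcal D}\hat X)\ge0$ by at least $\theta/2$. This quantity rises by at most $2$ per unit of rank in a change of $\hat X$, and by at most $1$ per unit change of $r$. So $\mathcal D$ has the stated cost, and after the swaps
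$$\|\hat Xx\|\ge\tfrac\theta2\|x\|\ \text{ on }\mathcal D,\qquad\|(I-\hat X)x\|\ge\tfrac\theta2\|x\|\ \text{ on }\mathcal D^\perp.$$

*The refinement.* Define
$$\mathcal W=\{w:(I-\hat X)w\in\mathcal D\},\quad\mathcal V=\hat X\mathcal W,\qquad\mathcal W'=\{w':\hat Xw'\in\mathcal D^\perp\},\quad\mathcal V'=(I-\hat X)\mathcal W'.$$
Then $\dim\mathcal W\ge r$ and $\dim\mathcal W'\ge n-r$. For $w\in\mathcal W$, write $v=\hat Xw$ and $x=(I-\hat X)w\in\mathcal D$. Since $\hat Xx=(I-\hat X)v$, we have $\|x\|\le2\|v\|/\theta$, and so $\|w\|\le3\|v\|/\theta$.

It follows that $\hat X$ is injective on $\mathcal W$ and that $\|Mv\|\le\frac3\theta\|M\hat X\|\|v\|$. The same argument applies to $I-\hat X$ on $\mathcal W'$. Also,
$$\langle\hat Xw,(I-\hat X)w'\rangle=\langle(I-\hat X)w,\hat Xw'\rangle=0.$$
Hence $\mathcal V'=\mathcal V^\perp$ and $\dim\mathcal V=r$, which proves the two norm bounds.

*The cost.* Let $\Delta=\hat X_t-\hat X_{t-1}$. The vectors $w\in\ker\Delta$ with $(I-\hat X_t)w\in\mathcal D_t\cap\mathcal D_{t-1}$ form a space of dimension at least $\dim(\mathcal D_t\cap\mathcal D_{t-1})-\operatorname{rank}\Delta$. The matrix $\hat X_t$ maps this space injectively into $\mathcal V_t\cap\mathcal V_{t-1}$. Therefore $d(\mathcal V_t,\mathcal V_{t-1})\le d(\mathcal D_t,\mathcal D_{t-1})+2\operatorname{rank}\Delta$. ∎

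#### 3.2.4 Charging the episodes

**Lemma 3.6.** On every run, Algorithm 1 makes $O(\alpha^{-2}\mathrm{OPT})$ corrections, and the sizes $s$ of its episodes sum to $O(\mathrm{OPT})$.

*Proof.* Consider a closed episode. Let $\nu$ be the number of corrections in it, $M$ the offline cost during it, and $\Phi^0$ the potential when it opened. We claim that after it closes,
$$\Phi\le\Phi^0+2M-\nu\alpha^2/8-\tau^2s/32.\tag{4}$$
Let $\Pi$ be the current offline projector. By (2) and Lemma 3.2, just before closing,
$$\|X^0-\Pi\|_F^2\le\Phi^0+M,\qquad\|X-\Pi\|_F^2\le\Phi^0+M-\nu\alpha^2/4.$$

Under rule (i) we have $M>s/2$, which gives (4). Under rule (ii), (4) follows from the identity
$$\big\|\tfrac12(X+X^0)-\Pi\big\|_F^2=\tfrac12\|X-\Pi\|_F^2+\tfrac12\|X^0-\Pi\|_F^2-\tfrac14\|X-X^0\|_F^2.$$

Under rule (iii), we have $\mathcal F\subseteq\mathcal E^\perp$ and $\dim\mathcal F\le100s$. Since rule (ii) did not apply,
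$$\operatorname{tr}(P_{\mathcal F}X)\le100\tau s+10\sqrt s\,\|X-X^0\|_F\le0.104\,s.$$
The closing step thus changes $\Phi$ by at most
$$2\tau\operatorname{tr}(P_{\mathcal F}(X-\Pi))+100\tau^2s\le\tau\big(0.31\,s-2\operatorname{tr}(P_{\mathcal F}\Pi)\big).$$
If $M>s/2$, this is less than $M-\tau^2s/32$, and (4) holds.

Suppose instead that $M\le s/2$. When the episode opens, the offline subspace meets $\mathcal E^\perp$ in at least $s$ dimensions, and its later moves remove at most $M$ of them. So there is a matrix $W$ with $\lceil s/2\rceil$ orthonormal columns that lie in $\mathcal E^\perp$ and in every offline subspace of the episode.

Put $Z=P_{\mathcal S}W$. By (1) at the opening step, $\|W-Z\|\le\beta$. (In a downward episode, $Z=W$.) Hence $\|BZ\|\le2\beta$ for every test of the episode. Lemma 3.3(1) gives
$$\|(I-P_{\mathcal F})W\|_F^2\le s\beta^2+48k\beta^2/\alpha^2\le49k\beta^2/\alpha^2\le s/4.\tag{5}$$
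Therefore $\operatorname{tr}(P_{\mathcal F}\Pi)\ge\|P_{\mathcal F}W\|_F^2\ge s/4$. The closing step lowers $\Phi$ by at least $0.19\tau s$, and (4) holds again.

Outside closed episodes, we use (2) and Lemma 3.2 directly. Summing, and using $\Phi\ge0$, bounds the number of corrections and the total size of the closed episodes. The bound holds for every finite part of the run, so the loop in Algorithm 1 terminates.

It remains to treat an episode that is still open. When it opened, $\Phi\le2\,\mathrm{OPT}$. At that moment $\Pi-X$ had $s$ singular values of size at least $1-\tau$, so $s\le3\,\mathrm{OPT}$. ∎

*Proof of Theorem 3.1(a) and (b).* Apply Lemma 3.5 with $\theta=\tau/8$. Together with Lemma 3.4 and (1), it bounds the error by $312\alpha/\tau\le\varepsilon$.

Corrections change $X$ by rank at most $4$ each. Rule (ii) changes it by rank at most $4\nu$, and rule (iii) by rank at most $200s$. By Lemma 3.6, all changes of $X$ have total rank $O(\alpha^{-2}\mathrm{OPT})$.

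Set $\mathcal Y=\{0\}$ when no draw is in use. The total rank of the changes of $\hat X$ is then at most three times that of $X$, plus the cost of $\mathcal Y$. Also $\sum_t|r_t-r_{t-1}|\le\mathrm{OPT}$. By Lemma 3.5, it remains to bound the cost of $\mathcal Y$.

Every search has $q/m\le p$, hence $O(\alpha^{-2}\log p)$ stages, and each draw costs at most $8s$. In case (a), the draws affect only $\hat X$ and the output, so Lemma 3.3(2) applies. With Lemma 3.6, this gives expected cost $O(\alpha^{-2}\log p)\,\mathrm{OPT}$. Since $\mathrm{OPT}\le nT$, the expected number of operations is polynomial.

In case (b), restrict the offline schedule to the selected steps, which does not increase its cost. Lemma 3.6 holds on every run, and Lemma 3.3(3) replaces Lemma 3.3(2). ∎

**Remark 1.** Suppose $\lambda_{r_t}(A_t)-\lambda_{r_t+1}(A_t)\ge4\alpha$ for all $t$. After line 1, the Rayleigh quotient of $X$ is at most $1/2$ on the trailing eigenspace and at least $1/2$ on the leading one. No episode opens, so the algorithm is deterministic and has ratio $O(\varepsilon^{-2})$. Choosing the dimension at a spectral gap, as in [4], therefore removes the need for randomness.

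### 3.3 Lower bounds

**Theorem 3.7.** Let $\varepsilon\le1/4$, and consider any online algorithm that is always $\varepsilon$-accurate.

**(a)** Let $n\ge p\ge\max\{2r,\varepsilon^{-3}\}$ and $N\ge1$. Some sequence with $r_t=r$, satisfying Assumptions 1 and 2 with $\gamma=1$, has $\mathrm{OPT}_0\le r+2N$ and forces expected cost $\Omega(N\varepsilon^{-2}\log p)$.

**(b)** Let $r=1$, $n\ge3$ and $T<\frac12e^{\delta^2n/2}$. If the algorithm is deterministic, some sequence with $\mathrm{OPT}_\delta=1$ forces it to change at every step.

**(c)** Let $r=1$ and fix $\delta\in(0,\varepsilon]$. For large $n$, some sequence of length $T=6^n$ has $\mathrm{OPT}_\delta=1$ and forces expected cost at least $c_\delta\log T$, where $c_\delta>0$ depends only on $\delta$.

The proof is in Appendix B.4. Part (c) shows that if $\delta$ is independent of $T$, as in Theorem 3.1(c), no ratio of the form $O(\log n)$ is possible.

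## 4 Applications

### 4.1 Counting eigensolver calls

Theorem 3.1(b) lets us skip every step at which the embedding is still accurate. The following test has a matrix-vector cost that is independent of $r$ and $p$.

**Corollary 4.1.** Under Assumptions 1 and 2, with $\delta=c\gamma\varepsilon/\sqrt\kappa$, one can maintain embeddings that have backward error at most $6\varepsilon$ at all steps with probability at least $1-1/(nT)$. The method accesses the matrices only through

- $O(\varepsilon^{-1/2}\log(nT))$ matrix-vector products per step, and
- $O(\varepsilon^{-2}\log p\log T)\,\mathrm{OPT}_\delta$ calls, in expectation, to an eigensolver for the $p$ leading eigenpairs.

*Proof.* Run Algorithm 1 at $t=1$ and whenever $r_t$ changes. At other steps, let $P$ project onto the current embedding $\mathcal V$. Put $g=\|(I-P)A_tP\|$. Let $a$ be the least Rayleigh quotient of $A_t$ on $\mathcal V$, and $b$ the greatest on $\mathcal V^\perp$.

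Apply Theorem A.3 to $PA_t(I-P)A_tP$, to $P(I-A_t)P$ and to $(I-P)A_t(I-P)$. This gives estimates that always satisfy $\hat g\le g$, $\hat a\ge a$ and $\hat b\le b$. With the stated probability, they also satisfy $\hat g\ge g/2$, $\hat a\le a+\varepsilon$ and $\hat b\ge b-\varepsilon$ at all steps. Run Algorithm 1 if $\hat g>2\varepsilon$ or $\hat b-\hat a>2\varepsilon$.

If $\operatorname{err}(\mathcal V;A_t)\le\varepsilon$, then $g\le2\varepsilon$, $a\ge\mu_t-\varepsilon$ and $b\le\mu_t+\varepsilon$, so the algorithm is not run. Every run therefore changes the embedding, and the number of runs is at most the cost in Theorem 3.1(b). Each run needs one eigensolver call and leaves backward error at most $4\varepsilon$.

If the algorithm is not run, then $g\le4\varepsilon$ and $b-a\le4\varepsilon$. In that case $\mathcal V$ is a leading invariant subspace of
$$PA_tP+(I-P)A_t(I-P)+2\varepsilon(2P-I),$$
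which is within $6\varepsilon$ of $A_t$. ∎

### 4.2 Principal Component Analysis with deletions

Any offline schedule yields an online bound. For example, suppose samples are deleted from a dataset, so that $I\succeq A_1\succeq A_2\succeq\dots\succeq0$, and let $r$ be fixed. Put $\Lambda_t=\sum_{i\le r}\lambda_i(A_t)$. Divide time into at most $1+r/\delta^2$ windows, in each of which $\Lambda_t$ falls by at most $\delta^2$.

In each window, use the projector $P$ onto the leading eigenspace of its *last* matrix. Throughout the window,
$$\operatorname{err}^2\le\operatorname{tr}\big(P(\mu_tI-A_t)_+\big)+\operatorname{tr}\big((I-P)(A_t-\mu_tI)_+\big)=\Lambda_t-\operatorname{tr}(PA_t)\le\delta^2.$$
Hence $\mathrm{OPT}_\delta\le2r(1+r/\delta^2)$. Corollary 4.1, with $p=n$, then uses $\operatorname{poly}(r,1/\varepsilon,\log n,\log T)$ eigensolver calls in expectation.

For $r=1$, a bound of this kind without the dependence on $T$ is the key lemma of [1], and we do not improve it. In our argument, monotonicity enters only through the offline schedule.

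## 5 Discussion

An online method can maintain a spectral embedding with only logarithmically more changes than a somewhat more accurate schedule that knows the future. To do so, it must remember earlier matrices and choose randomly among nearly leading directions. Recomputing the exact eigenspace does not achieve this, however well it is seeded or timed.

Three questions remain. We do not know whether a polynomial-time algorithm can have a polylogarithmic ratio against schedules of error $c\varepsilon$. We do not know whether the factor $\log T$ in the number of eigensolver calls is needed. Finally, our updates use dense linear algebra, and it would be useful to reduce their cost to a few matrix-vector products per replaced direction.

## Appendix A. Auxiliary results

The first lemma combines Gordon's comparison inequalities [7] with Gaussian concentration [12]. Its second bound also uses $\mathbb E\|Dg\|\ge\|D\|_F-\|D\|$ for a standard Gaussian vector $g$.

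**Lemma A.1.** Let $D$ be a fixed matrix and $G$ a standard Gaussian matrix with $\ell$ columns. For $x>0$, each of the following fails with probability at most $e^{-x^2/2}$:
$$\|DG\|\le\|D\|_F+(\sqrt\ell+x)\|D\|,$$
$$\sigma_\ell(DG)\ge\|D\|_F-(1+\sqrt\ell+x)\|D\|,$$
$$\|DG\|_F\le\sqrt\ell\,\|D\|_F+x\|D\|.$$

The next lemma is the regret bound of [14], in the form we need. Write $\mathrm{KL}(\sigma,\rho)=\operatorname{tr}(\sigma(\log\sigma-\log\rho))$.

**Lemma A.2.** Let $q>m$ and $\rho_1=I/q$. Given $0\preceq N_j\preceq I$, let $\hat\rho_j$ be $\exp(\log\rho_j-N_j)$ scaled to unit trace. Let $\rho_{j+1}$ minimize $\mathrm{KL}(\rho,\hat\rho_j)$ subject to $0\preceq\rho\preceq I/m$ and $\operatorname{tr}\rho=1$. Then every $m$-dimensional subspace $\mathcal F$ satisfies
$$\frac1m\sum_j\operatorname{tr}(P_{\mathcal F}N_j)\ge\frac12\sum_j\operatorname{tr}(\rho_jN_j)-\log\frac qm.$$

*Proof.* Put $\sigma=P_{\mathcal F}/m$. The Golden–Thompson inequality and $e^{-N_j}\preceq I-N_j/2$ give
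$$\mathrm{KL}(\sigma,\rho_j)-\mathrm{KL}(\sigma,\hat\rho_j)\ge\tfrac12\operatorname{tr}(\rho_jN_j)-\operatorname{tr}(\sigma N_j).$$
The Pythagorean inequality for Bregman projections gives $\mathrm{KL}(\sigma,\rho_{j+1})\le\mathrm{KL}(\sigma,\hat\rho_j)$. Sum over $j$ and use $\mathrm{KL}(\sigma,\rho_1)=\log(q/m)$. ∎

**Theorem A.3** ([8]). Run $\ell$ Lanczos steps on a positive semidefinite matrix of order $n$, from a uniformly random unit vector. The top Ritz value is at most $\lambda_1$. It is below $(1-\eta)\lambda_1$ with probability at most $1.648\sqrt n\,e^{-(2\ell-1)\sqrt\eta}$.

## Appendix B. Omitted proofs

### B.1 Proof of Lemma 2.1

Write $L=(\mu I-A)_+$ and $H=(A-\mu I)_+$. We have $LP_*=0$ and $H(I-P_*)=0$, which gives the upper bound in part 1. The lower bound follows from $L^2\succeq\frac14(\lambda_r-\lambda_{r+1})^2(I-P_*)$ and $\|(I-P_*)P\|=\|P-P_*\|$.

For part 2, take $\tilde A=\mu I+PHP-(I-P)L(I-P)$. Each of $H-PHP$ and $L-(I-P)L(I-P)$ has norm at most $2\operatorname{err}(\mathcal V;A)$.

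For part 3, let $Q_x$ be the spectral projector of $A$ for eigenvalues at most $\mu-x$. By Weyl's inequality, the eigenvalues of $\tilde A$ on $\mathcal V$ are at least $\mu-\zeta$. The Davis–Kahan theorem [5] gives $\|Q_xP\|\le\zeta/(x-\zeta)\le2\zeta/x$ for $x\ge2\zeta$. Since $L^2=\int_0^12xQ_x\,dx$,
$$\|LP\|^2\le4\zeta^2+8\zeta^2\log(1/(2\zeta)).$$
The bound on $\|H(I-P)\|$ is symmetric. ∎

### B.2 Proof of Lemma 3.3

Within a stage, $R$ decreases and $0\prec R\preceq I$. By the Sherman–Morrison formula, each update of $R$ raises $\operatorname{tr}(\rho(I-R))$ by
$$\frac{\|\rho^{1/2}Ru\|^2}{1+u^\top Ru}>\frac{\alpha^2}{2k}.\tag{6}$$
A stage therefore has at most $2k+1\le3k$ such updates.

**Part 1.** If $q\le m$ there is nothing to prove. Otherwise every stage ends with $0\preceq N_j\preceq I$ and $\operatorname{tr}(\rho_jN_j)>\alpha^2$. By Lemma A.2, the $m$ lowest eigenvalues of $\sum_jN_j$ have mean at least $J\alpha^2/4$. Hence
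$$\sum_jN_j\succeq\frac{J\alpha^2}4(I-P_{\mathcal F}).\tag{7}$$

If $N_j=B^\top B$, then $\operatorname{tr}(Z^\top N_jZ)\le sb^2$. If $N_j=I-R$, then $N_j\preceq\sum uu^\top$, where the sum is over the updates of the stage. Each of these has $\|Z^\top u\|\le b$, so $\operatorname{tr}(Z^\top N_jZ)\le3kb^2$. Now (7) gives the Frobenius bound.

If $m\ge k/\alpha^2$, then $\|BR\rho^{1/2}\|\le\alpha/\sqrt k$ always holds, so $R$ is never updated. Then $Z^\top N_jZ\preceq b^2I$ for all $j$, and (7) gives the spectral bound.

**When a draw survives.** At an accepted test, $\|(I-R)\rho^{1/2}\|_F^2\le\operatorname{tr}(\rho(I-R))\le\alpha^2$. Therefore
$$\|BR\rho^{1/2}\|_F\le2\alpha,\qquad\|BR\rho^{1/2}\|\le\alpha/\sqrt k.\tag{8}$$
For a fixed pair $(B,R)$ satisfying (8), Lemma A.1 with $x=\sqrt{2k}$ gives $\|BR\Gamma\|\le6\alpha$, except with probability $e^{-k}$. With $x=2$ and $\|\rho\|\le1/(100s)$, it gives $\sigma_{4s}(\Gamma)\ge1/2$, except with probability $e^{-2}$.

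Consider a run of accepted tests, and let $R_*$ be the value of $R$ at the last of them. Suppose that
$$\sigma_{4s}(\Gamma)\ge\tfrac12,\qquad\operatorname{tr}(\Gamma^\top(I-R_*)\Gamma)\le48s\alpha^2,\qquad\|BR\Gamma\|\le6\alpha\ \text{ at each of these tests}.\tag{9}$$
A deleted vector $x$ equals $\Gamma w$ with $\|w\|\le2$, so $\|BRx\|\le12\alpha$. Since $\|Bx\|>22\alpha$, we have $\|(I-R)x\|>10\alpha$. Thus
$$x^\top(I-R_*)x\ge x^\top(I-R)x\ge\|(I-R)x\|^2>100\alpha^2.$$
The deleted vectors are orthonormal, and the projector onto $\operatorname{range}(\Gamma)$ is at most $4\Gamma\Gamma^\top$. The left-hand sides therefore sum to at most $192s\alpha^2$. Fewer than $2s$ vectors are deleted, so the draw survives the whole run.

**Part 2.** The accepted tests of the stage, with their matrices $R$, do not depend on the draws. We have $\mathbb E\operatorname{tr}(\Gamma^\top(I-R_*)\Gamma)\le4s\alpha^2$. By Markov's inequality and a union bound, (9) fails for the rest of the stage with probability at most
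$$e^{-2}+\tfrac1{12}+Te^{-k}<\tfrac12.$$
So each draw is the last of its stage with conditional probability at least $1/2$.

**Part 3.** Let $R_0$ be the value of $R$ when a draw is made. Call $R$ *near* if it can be reached from $R_0$ by updates using tests from the list, and $\operatorname{tr}(\rho(R_0-R))\le\alpha^2/\kappa$. By (6), reaching a near matrix takes fewer than $2s$ updates. There are thus at most $(T+1)^{2s}$ near matrices, and they are determined before the draw.

Call the draw *good* if

- $\sigma_{4s}(\Gamma)\ge1/2$ and $\operatorname{tr}(\Gamma^\top(I-R_0)\Gamma)\le40s\alpha^2$;
- $\operatorname{tr}(\Gamma^\top(R_0-R)\Gamma)\le8s\alpha^2$ for every near $R$; and
- $\|BR\Gamma\|\le6\alpha$ for every near $R$ and every listed $B$ satisfying (8).

For the second condition, apply the last bound of Lemma A.1 with $D=(R_0-R)^{1/2}\rho^{1/2}$ and $x=\sqrt{2k}$. Since $\|D\|_F\le\alpha/\sqrt\kappa$ and $\kappa\ge2$, it fails for a given $R$ with probability at most $e^{-k}$. A draw thus fails to be good with probability at most
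$$e^{-2}+\tfrac1{10}+(T+1)^{2s+1}e^{-\kappa s}<\tfrac12.$$

A good draw satisfies (9) as long as $R$ is near. Before it is replaced within the stage, $\operatorname{tr}(\rho(I-R))$ must therefore rise by more than $\alpha^2/\kappa$. This trace is at most $\alpha^2$ at accepted tests, so a stage has at most $\kappa+1$ good draws. Each draw is good with conditional probability at least $1/2$, which proves the claim. ∎

### B.3 Proof of Theorem 3.1(c)

Now $\beta=\alpha/20$. Episodes with $s\ge\kappa$ run as before, but with $k=s$ and $m=100s$. Inequality (5) and Lemma 3.3(2) still apply to them.

Call an episode *small* if $s<\kappa$. In a small episode, rule (i) applies as soon as $r_t\ne r^0$, and rule (ii) as soon as $\|X-X^0\|_F>\tau/2$. With these thresholds, the proof of Lemma 3.4 needs only $\dim\mathcal Y\ge s$. The search uses $k=\kappa$ and $m=\lceil\kappa/\alpha^2\rceil$. When it returns $\mathcal F$, we keep the episode open and supply $\mathcal Y$ as follows.

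Take an $\alpha/2$-net, in the spectral norm, of the matrices of norm at most one with $s$ columns in $\mathcal F$. It has at most $(5/\alpha)^{ms}$ elements. Each element $Z_0$ with $\sigma_s(Z_0)\ge1/2$ starts a *candidate* $Z=Z_0$.

All candidates process the current and later tests. While $\|BZ\|>2\alpha$, choose unit vectors $y,x$ with $y^\top BZx>2\alpha$ and set
$$Z\leftarrow Z-\alpha(P_{\mathcal S}-P_{\mathcal F})B^\top yx^\top.$$
A candidate is discarded once it has taken more than $s/\alpha^2$ steps. Since $P_{\mathcal F}Z=Z_0$ throughout, the range of a surviving candidate has dimension $s$ and passes the test with error at most $4\alpha$.

We let $\mathcal Y$ be the range of a uniformly random survivor, and choose again when that candidate is discarded. If none survives, we close the episode and leave $X$ unchanged. The order in which candidates are discarded does not depend on our choices. By the harmonic-sum argument of [3], we follow at most $1+ms\log(5/\alpha)$ candidates in expectation, and each costs $O(s/\alpha^2)$. Including the search, a small episode contributes
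$$O\big(\kappa\alpha^{-2}\log p+\kappa^3\alpha^{-4}\log(1/\alpha)\big)\tag{10}$$
to the expected cost of $\mathcal Y$.

We claim that some candidate survives if the offline schedule does not move during the episode. Let $W$ have $s$ orthonormal columns in the intersection of the offline subspace with $\mathcal E^\perp$. As before, $\|W-P_{\mathcal S}W\|\le\beta$ and $\|BP_{\mathcal S}W\|\le2\beta$. Lemma 3.3(1) gives $\|(I-P_{\mathcal F})W\|\le\beta+4\beta/\alpha\le1/4$. So some candidate starts from a $Z_0$ within $\alpha/2$ of $P_{\mathcal F}W$.

Put $Z_*=Z_0+(P_{\mathcal S}-P_{\mathcal F})W$. Then $\|BZ_*\|\le2\beta+\alpha/2\le\alpha$ for every test. The columns of $Z-Z_*$ lie in $\mathcal S\cap\mathcal F^\perp$, so each step lowers $\|Z-Z_*\|_F^2$ by more than $\alpha^2$. This quantity starts at most at $s$, which proves the claim.

A small episode thus closes either after the offline schedule has moved or by rule (ii). In both cases (4) holds with $s$ replaced by $1$. There are therefore $O(\mathrm{OPT})$ small episodes. Multiplying by (10) and repeating the proof of part (a) gives the cost bound. The size of the net gives the running time. ∎

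### B.4 Proof of Theorem 3.7

In parts (a) and (c) we construct a random sequence that is independent of the algorithm's random bits. Averaging then gives a fixed sequence.

**(a)** Fix orthogonal subspaces $\mathcal K$ and $\mathcal L_0$ of dimensions $r-1$ and $d_0=p-r+1$. While $d_j\ge1/(4\varepsilon^2)$, let $\mathcal L_{j+1}$ be a uniformly random subspace of $\mathcal L_j$ of dimension $d_{j+1}=d_j-\lceil4\varepsilon^2d_j\rceil$. Then $d_{j+1}\ge e^{-16\varepsilon^2}d_j$ and $d_{j+1}\ge2$. There are at least $\log(4\varepsilon^2d_0)/(16\varepsilon^2)=\Omega(\varepsilon^{-2}\log p)$ steps.

Present the projectors onto $\mathcal K\oplus\mathcal L_j$ in order. Each has $\mu=1$. The subspace spanned by $\mathcal K$ and one vector of the last $\mathcal L_j$ has error zero throughout.

The algorithm's embedding at step $j$ contains a unit vector $v\perp\mathcal K$, and accuracy forces $\|P_{\mathcal L_j}v\|^2\ge15/16$. Let $\xi$ be the fraction of this squared norm that is orthogonal to $\mathcal L_{j+1}$. It has a beta distribution with $\mathbb E\xi\ge4\varepsilon^2$ and $\mathbb E\xi^2\le3(\mathbb E\xi)^2$. By the Paley–Zygmund inequality, $\xi\ge2\varepsilon^2$ with probability at least $1/12$. In that event the old embedding has error greater than $\varepsilon$ and must change. Repeat the construction $N$ times independently, keeping $\mathcal K$ and $\mathcal L_0$.

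**(b)** Let $A_1=I$ and $A_t=I-v_{t-1}v_{t-1}^\top$, where the unit vector $v_{t-1}$ spans the previous output. The line through a unit vector $z$ has error $|\langle z,v_{t-1}\rangle|$, so the algorithm must change at every step. A uniformly random $z$ has error above $\delta$ at a given step with probability at most $2e^{-\delta^2n/2}$. By a union bound, some $z$ is $\delta$-accurate at all steps.

**(c)** By the same tail bound, there are $e^{\Omega(\delta^4n)}$ unit vectors $z_i$ with $|\langle z_i,z_j\rangle|\le\delta^2/2$ for $i\ne j$. The Gram matrix of any $h$ of them has norm at most $1+h\delta^2/2$. Hence, for a unit vector $u$, fewer than $2/\delta^2$ indices have $|\langle u,z_i\rangle|>\delta$.

Let $I_0$ be the set of all indices. Let $I_{j+1}$ be a uniformly random subset of $I_j$ of size $\lfloor\delta^2|I_j|/4\rfloor$, and stop before it becomes empty. For fixed $\delta$, this gives $\Theta(n)$ rounds.

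Fix a $1/2$-net of the unit sphere with at most $5^n$ points. In round $j$, present $I-uu^\top$ for every net point $u$ with $|\langle u,z_i\rangle|\le\delta$ for all $i\in I_j$. Begin the sequence with $I$, and pad it with copies of $I$ to length $6^n$. Any $z_i$ that survives to the last round is $\delta$-accurate throughout.

Let $v$ span the algorithm's output before round $j+1$, and let $u$ be the nearest net point, so that $\langle u,v\rangle\ge7/8$. With probability at least $1/2$, no index with $|\langle u,z_i\rangle|>\delta$ belongs to $I_{j+1}$. Then $I-uu^\top$ is presented in that round and the algorithm must change. The expected cost is therefore at least a constant depending on $\delta$ times $n$, and $n=\log T/\log6$. ∎
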